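# Transparent Monitors for Interactive Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Untrusted Programs, Adaptive Adversaries, One Coupling Proof**

## Abstract

Interactive algorithms are usually shown to be differentially private one at a time, each by its own proof. We show that privacy can instead be enforced at run time. We construct a monitor that wraps any $k$-round program with $N$ users and a finite answer set, given an oracle for the program's next-answer probabilities. The monitored program is $(\epsilon,\delta)$-private against adaptive adversaries, whatever the original program does. The monitor is also transparent. It nearly preserves the distribution of answers in every environment in which the program is already $(\epsilon_0,\delta_0)$-private, where $\epsilon_0=\Theta(\epsilon^3/(\log^2(k/\delta)\log N))$ and $\delta_0\le N^{-\Theta(\log(k/\delta)/\epsilon)}$. With this loss in parameters, privacy for inputs fixed in advance can always be upgraded to privacy for adaptively chosen inputs, keeping accuracy on fixed inputs.

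A second monitor wraps a program that runs on $n$ randomly chosen users. It is transparent unless the answers identify a member of the sample with confidence $\Omega(\epsilon^2/(\log(k/\delta)\log n))$. For $\epsilon=1$ and small $\delta$, this threshold is optimal up to the factor $\log n$.

Both monitors share one privacy proof, built from the sparse vector coupling, pointwise equality and up-to-bad reasoning. The results are information-theoretic: neither monitor runs in polynomial time.

## 1. Introduction

Differential privacy [14] bounds how much the behavior of an algorithm can depend on any one person. Proving such a bound is hardest for *interactive* algorithms, which publish answers while their inputs are still arriving. Several published variants of the Sparse Vector technique, for example, turned out not to be private [25].

Barthe, Fong, Gaboardi, Grégoire, Hsu and Strub [2] responded by extending a relational program logic with rules for accuracy-dependent privacy, advanced composition and adaptive adversaries. They applied it to a version of the Between Thresholds algorithm [7]. The aim of this line of work is a guarantee for interactive programs that does not rest on trust in their authors. But every new program needs a new proof, and some need new proof rules.

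We ask whether one proof can serve for all programs. That is, we want a *monitor* that sits between an untrusted program and the outside world and has two properties. It should be *sound*: the monitored program is always private. It should be *transparent*: when the program is behaving privately, the monitor does not change its behavior. For noninterference, secure multi-execution achieves both [10]. For differential privacy, wrappers are known for non-interactive computations [18, 23, 24]. Interaction raises three further obstacles.

- *A refusal is an answer.* One answer can reveal a secret. If the monitor withholds it, the round in which it does so can reveal the same secret.
- *The test is data-dependent.* Whether a program is leaking depends on the private data, and this must be decided again in every round.
- *Answers cannot be recalled.* The monitor may later learn that it should have ignored certain users. By then it has published answers that depend on them, and it may still not know who they are.

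We overcome all three. After stating the main theorems (§2) and fixing some tools (§3), we develop the following ingredients.

- A transformation that makes a program reveal each answer through many weak *hints*, so that likelihoods never jump (§4).
- A *guard*, which runs sparse vector on the number of users who must be removed to make the transcript harmless. Its privacy proof is the only one in the paper (§5).
- A *tracker* that generates hints whose probability stays close to their probability without the offending users, although it does not know who those users are (§6).
- A sharper tracker for subsampled programs, based on online set cover (§7).

We combine these in §8 and prove a lower bound in §9. Related work and open questions are in §10 and §11.

One consequence concerns adaptivity itself. Pure privacy for fixed inputs implies privacy for adaptively chosen inputs, and so does the privacy of certain Gaussian mechanisms [9]. For general approximate privacy the implication is false. We show that it can always be restored by changing the program, at a polylogarithmic cost in $\epsilon_0$ and $\log(1/\delta_0)$ when the target $\epsilon$ is constant.

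## 2. Motivating example

We first fix the model. There are $N$ users, $k$ rounds and a finite answer set $\mathcal Y$. The input in round $t$ is $x_t=(q_t;x_{t,1},\dots,x_{t,N})$. It consists of a public query and one private message from each user, drawn from arbitrary sets. The message $\bot$ stands for silence.

A *program* $M$ is given by its next-answer distributions $M(\cdot\mid x_{\le t},a_{<t})$, defined for all arguments. Every stateful randomized program has such a description: condition on the earlier answers, and choose arbitrarily on histories of probability zero. A static database is the case in which users speak only in round 1. Event-level continual release is the case in which user $t$ speaks only in round $t$.

Write $\mu\approx_{\epsilon,\delta}\mu'$ if $\mu(G)\le e^\epsilon\mu'(G)+\delta$ and $\mu'(G)\le e^\epsilon\mu(G)+\delta$ for all events $G$.

**Definition 1.** An *adversary* chooses two inputs $x_t^0,x_t^1$ in each round, as a function of the earlier answers. In every run, all these pairs must agree except in the messages of one user, who may be chosen during the run. Let $\mu_j$ be the distribution of the answers when the program always receives $x_t^j$. The program is *adaptively $(\epsilon,\delta)$-private* if $\mu_0\approx_{\epsilon,\delta}\mu_1$ for every adversary. It is *obliviously* private if this holds for adversaries that ignore the answers.

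An *environment* $E$ chooses a single input in each round as a function of the earlier answers. We write $\mathrm{View}(M,E)$ for the resulting distribution of answers. Adversaries and environments are deterministic, and randomized ones are handled by averaging over their coins. For a set $Z$ of users, $M^{-Z}$ is $M$ with all messages from $Z$ replaced by $\bot$.

Now consider the two programs in Figure 1.

```
Between(a, b):                      Password:
  in every round:                     round 1: z ← uniform in {0,1}^λ
    receive a 1-sensitive query q              answer z
    v ← q(data) + Laplace noise       round 2: receive q
    answer (a ≤ v ≤ b)                         if q = z: answer user 1's bit
                                               else: answer 0
```
**Figure 1: Two programs that are private only in some environments.**

The first is the running example of [2] without its threshold noise and its cutoff. It leaks if a query near a threshold is repeated often, but it is harmless if all queries stay far from the thresholds. The second is obliviously $(0,2^{-\lambda})$-private, yet an adaptive adversary breaks it in two rounds. Either is easy to repair by hand. Our monitor repairs both without being told how they work.

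Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1)$, and

$$h=\Big\lceil \frac8\epsilon\ln\frac{4k}{\delta}\Big\rceil,\qquad r=3h .$$

Note that $r\ge36$. A monitor may answer $\mathsf{abort}$ and stop. It accesses $M$ only through an oracle returning next-answer distributions.

**Theorem 2.** *Let $\epsilon_0=\epsilon/(200r^2\ln(N+1))$. There is a monitor $\mathsf{Mon}$ with the following properties for every program $M$.*

1. *$\mathsf{Mon}^M$ is adaptively $(\epsilon,\delta)$-private.*
2. *Suppose that an environment $E$ satisfies $\mathrm{View}(M^{-Z},E)\approx_{\epsilon_0,\delta_0}\mathrm{View}(M^{-(Z\cup\{j\})},E)$ for all users $j$ and all $Z$ with $|Z|<2r$. Then*
$$\mathrm{TV}\big(\mathrm{View}(\mathsf{Mon}^M,E),\mathrm{View}(M,E)\big)\le\delta+8(N+1)^{2r}\,\delta_0/\epsilon_0 .$$

*The monitor makes at most $(N+1)^{2r}$ oracle calls per round.*

The hypothesis in part 2 concerns a single environment, and $M$ may behave arbitrarily in all others. The monitor is not told $E$ and never examines future rounds. The bounds do not depend on $\mathcal Y$ or on the message sets.

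If we are willing to subsample, a much weaker hypothesis is enough. Let $M$ be a program for $n\le N$ users. Let $M^{\uparrow}$ be the $N$-user program that secretly draws a uniformly random tuple $S$ of $n$ distinct users and runs $M$ on their messages. For $\rho>0$, define the *traceability* of $M^\uparrow$ in $E$ by

$$\mathrm{tr}_\rho(M^\uparrow,E)=\mathbb E\Big[\Big(\frac1\rho\max_i\Pr[\,i\in S\mid\text{answers}\,]-1\Big)_+\Big].$$

It is zero when an observer who knows every user's messages can never name a member of $S$ with confidence above $\rho$.

**Theorem 3.** *Let $\rho=\epsilon/\big(3072\,r\,(2+\ln(n+1))\big)$. There is a monitor $\mathsf{Sub}$ for $N$ users with the following properties for every $n$-user program $M$.*

1. *$\mathsf{Sub}^M$ is adaptively $(\epsilon,\delta)$-private.*
2. *For every environment $E$,*
$$\mathrm{TV}\big(\mathrm{View}(\mathsf{Sub}^M,E),\mathrm{View}(M^\uparrow,E)\big)\le\delta+\mathrm{tr}_\rho(M^\uparrow,E).$$

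*The monitor makes at most $N^n$ oracle calls per round.*

Theorem 13 shows that for $\epsilon=1$ and small $\delta$, no monitor achieves this with $\rho$ above $O(1/\log(k/\delta))$.

## 3. Background

### 3.1 Noise and group privacy

The discrete Laplace distribution $\mathrm{Lap}(c)$ gives $v\in\mathbb Z$ probability proportional to $e^{-c|v|}$. The geometric distribution $\mathrm{Geom}(c)$ is its restriction to $v\ge0$. For both, $\Pr[v\ge j]\le e^{-cj}$ for integers $j\ge0$.

We use *group privacy*, which follows by induction. If $\mu_{j-1}\approx_{\epsilon,\delta}\mu_j$ for $j=1,\dots,g$, then $\mu_0\approx_{g\epsilon,\delta'}\mu_g$ with $\delta'=\delta\sum_{j<g}e^{j\epsilon}$.

### 3.2 Coupling principles

Our privacy proof uses three principles from [2, 3].

- *Shifting.* Increasing a sample from either distribution above by $j$ lowers its probability by a factor of at most $e^{cj}$.
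- *Pointwise equality.* It suffices to compare the two runs on one outcome at a time, and the shift may depend on the outcome.
- *Up-to-bad reasoning.* The comparison may ignore an event of probability at most $\delta$ in the first run.

Together, the last two say the following. If $\Pr_0[o\wedge\neg\mathrm{bad}]\le e^\epsilon\Pr_1[o]$ for every outcome $o$, and $\Pr_0[\mathrm{bad}]\le\delta$, then $\Pr_0[G]\le e^\epsilon\Pr_1[G]+\delta$ for every event $G$.

We apply these principles directly to probabilities. We do not use the advanced composition rule of [2], which was later corrected in [19].

## 4. Hints

A single answer can change a likelihood by an unbounded factor. We remove this possibility first.

Fix $\kappa,\xi>0$. A *hint* about $a\in\mathcal Y$ is a symbol $b\in\mathcal Y$ drawn with probability

$$c(b\mid a)=\frac{1+\kappa\,\mathbf 1[b=a]}{|\mathcal Y|+\kappa}.$$

Choose $m$ so large that the most frequent of $m$ independent hints about $a$ differs from $a$ with probability at most $\xi/k$. Ties are broken by a fixed rule. We call this most frequent symbol the *decoded answer*.

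The *hinted version* of a program works as follows in round $t$. It draws $a\sim M(\cdot\mid x_{\le t},\hat a_{<t})$, where $\hat a_{<t}$ are the earlier decoded answers, and emits $m$ hints about $a$. An environment sees only the decoded answers.

We write $\sigma,\tau$ for strings of hints, which may end in the middle of a round. Given the inputs, the likelihood of $\tau$ is a product over rounds of terms

$$\sum_a M(a\mid x_{\le t},\hat a_{<t})\prod_{b\text{ in round }t}c(b\mid a).$$

So one oracle call per round determines all the likelihoods needed in that round.

Call a distribution on $\mathcal Y$ *flat* if all its probabilities lie between $1/(|\mathcal Y|+\kappa)$ and $(1+\kappa)/(|\mathcal Y|+\kappa)$. The uniform distribution is flat, and so is any mixture of flat distributions. Any two flat distributions agree pointwise within a factor $1+\kappa$.

**Lemma 4.** *In a hinted program, the distribution of the next hint given the earlier hints is flat. In any environment, the hints are within total variation distance $\xi$ of those obtained by running the original program and generating hints from its answers afterwards. The decoded answers are within $\xi$ of the original answers. For a subsampled program, these bounds hold jointly with $S$.*

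*Proof.* The next-hint distribution is a mixture of the flat distributions $c(\cdot\mid a)$. For the rest, couple the two processes so that they agree until some answer is decoded wrongly. This happens with probability at most $\xi$. ∎

Hints are internal to the monitor. Their number affects the running time but none of the privacy parameters.

## 5. The guard

Both monitors generate hints with a *tracker* and release the decoded answers through a *guard*. We first say what the guard needs from the tracker.

**Definition 5.** A *tracking scheme* assigns three things to each hint string $\tau$:

- a family of *witnesses*, which are sets of at most $r$ users;
- a number $U_X(\tau)>0$ for each witness $X$;
- a flat distribution $p(\cdot\mid\tau)$ for the next hint.

The first two may depend on the inputs up to the round of the last hint of $\tau$. The third may depend on the inputs up to the round of the next hint. Let $Q(\tau)$ be the probability of generating $\tau$ from $p$. We require:

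- **(W1)** A witness for $\tau$ is a witness for every prefix of $\tau$. A superset of a witness is a witness if it has at most $r$ elements.
- **(W2)** Whether $X$ is a witness, and the value of $U_X(\tau)$, do not depend on the messages of the users in $X$.
- **(W3)** Every witness $X$ for $\tau$ satisfies $|\ln Q(\tau)-\ln U_X(\tau)|\le\epsilon/5$.

Informally, a witness is a set of users whose removal makes the transcript harmless, and $U_X$ is the likelihood once they are removed. The *score* $s(\tau)$ is the least size of a witness, or $r+1$ if there is none. By (W1), the score never decreases as $\tau$ grows.

```
L ← 2h + Lap(ε/4);  τ ← empty string
for t = 1, ..., k:
    receive x_t
    repeat m times:  b ← p(· | τ);  τ ← τb
    ν_t ← Geom(ε/8)
    if s(τ) + ν_t ≥ L:  answer abort and stop
    else:               answer with the decoding of the last m hints
```
**Figure 2: The guard.**

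**Theorem 6.** *If $\kappa\le\epsilon/10$, then the guard in Figure 2 is adaptively $(\epsilon,\delta)$-private for every tracking scheme.*

*Proof.* Fix an adversary, and use subscripts $0$ and $1$ for the two runs. Let the *outcome* $o$ record the hints of all rounds that did not abort, and whether the following round aborted. The answers are a function of $o$. Fixing $o$ fixes the inputs of both runs in every round played, and these differ only in the messages of some user $i$.

*Comparing the two runs.* Let $X$ be a witness for $\sigma$ in one run, with $|X|\le r-1$. By (W1) and (W2), $X\cup\{i\}$ is a witness in both runs, and $U_{X\cup\{i\}}(\sigma)$ is the same in both. Since scores never exceed $r+1$, it follows that

$$|s_0(\sigma)-s_1(\sigma)|\le1 .\tag{1}$$

By (W3) and flatness it also follows that, whenever $s_0(\sigma)\le r-1$,

$$Q_0(\sigma)\le e^{2\epsilon/5}Q_1(\sigma),\qquad Q_0(\sigma b)\le e^{\epsilon/2}Q_1(\sigma b).\tag{2}$$

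The bad event is $L>r$. Its probability is at most $e^{-\epsilon h/4}\le\delta$. Fix $L\le r$ and $\nu=(\nu_1,\dots,\nu_k)$. A string that passes a test in run 0 then has $s_0\le r-1$, because $\nu_t\ge0$.

*Outcomes with no abort.* Here $o$ is a complete string $\tau$. If $\tau$ passes every test in run 0 with noise $(L,\nu)$, then by (1) it passes every test in run 1 with noise $(L+1,\nu)$. By (2),

$$\Pr\nolimits_0[o\mid L,\nu]\le e^{\epsilon/2}\Pr\nolimits_1[o\mid L+1,\nu].$$

*Outcomes that abort in round $t$.* Let $\tau$ consist of the hints of the first $t-1$ rounds. We may assume that these rounds pass their tests in run 0, since otherwise $\Pr_0[o\mid L,\nu]=0$. As before, they pass in run 1 with threshold $L+1$.

Consider the extensions $\sigma$ of $\tau$ by between $0$ and $m$ hints such that $s_0(\sigma)+\nu_t\ge L$. Let $\mathcal P$ be the set of those that are minimal in the prefix order. As the score never decreases,

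$$\Pr\nolimits_0[o\mid L,\nu]=\sum_{\sigma\in\mathcal P}Q_0(\sigma).$$

Each $\sigma\in\mathcal P$ satisfies $Q_0(\sigma)\le e^{\epsilon/2}Q_1(\sigma)$. Indeed, if $\sigma=\tau$, then $\sigma$ is empty or has passed a test. Otherwise, by minimality, $\sigma$ is one hint longer than a string with $s_0\le r-1$. The empty string has probability $1$ in both runs, and (2) covers the other cases.

Let $\nu'$ be $\nu$ with $\nu_t$ increased by $2$. By (1), each $\sigma\in\mathcal P$ has $s_1(\sigma)+\nu'_t\ge L+1$. So in run 1 with noise $(L+1,\nu')$, every completion of $\sigma$ aborts in round $t$. No string in $\mathcal P$ extends another, and therefore

$$\Pr\nolimits_0[o\mid L,\nu]\le e^{\epsilon/2}\sum_{\sigma\in\mathcal P}Q_1(\sigma)\le e^{\epsilon/2}\Pr\nolimits_1[o\mid L+1,\nu'].$$

*Applying up-to-bad reasoning.* For each $o$, our shift of the noise is injective. It costs at most $\epsilon/4$ for $L$ and $\epsilon/4$ for $\nu$. Summing over the noise gives $\Pr_0[o\wedge L\le r]\le e^\epsilon\Pr_1[o]$. Now apply §3.2, and exchange the runs for the reverse inequality. ∎

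The hints matter in the second case. They let us stop the comparison at the moment the score becomes too large, while the two runs are still close.

The guard rarely interferes when the empty set is a witness.

**Lemma 7.** *Fix an environment, and let $F$ be a distribution on complete hint strings. Suppose that $p(\cdot\mid\tau)=F(\cdot\mid\tau)$ whenever $\emptyset$ is a witness for $\tau$. Then the guard's answers are within total variation distance*

$$\delta/2+\Pr_{\tau\sim F}[\,\emptyset\text{ is not a witness for }\tau\,]$$

*of the decoded answers of $F$.*

*Proof.* Couple the hints so that they agree while $\emptyset$ is a witness. During that time the score is $0$, so an abort requires $L\le h$ or some $\nu_t\ge h$. This has probability at most $(k+1)e^{-\epsilon h/8}\le\delta/2$. ∎

## 6. Tracking a program on its own data

Set $\eta=\epsilon/(25r\ln(N+1))$ and $\kappa=\eta$. Let $F_Z(\tau)$ be the likelihood of $\tau$ under the hinted version of $M^{-Z}$.

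A set $X$ of at most $r$ users is a witness for $\tau$ if

$$F_Z(\sigma)\le e^\eta F_{Z'}(\sigma)$$

for every prefix $\sigma$ of $\tau$ and all $Z,Z'\supseteq X$ of size at most $2r$. Put $U_X=F_X$. Conditions (W1) and (W2) are immediate.

The tracker could follow one witness until it fails and then switch to another. But each switch may distort $Q$, and there may be a great many switches. Averaging over all witnesses avoids this.

Let $\mathcal C(\tau)=\{\emptyset\}$ if $\emptyset$ is a witness for $\tau$. Otherwise let $\mathcal C(\tau)$ be the family of all witnesses for $\tau$. Define

$$p(b\mid\tau)=\frac{\sum_{X\in\mathcal C(\tau)}F_X(\tau b)}{\sum_{X\in\mathcal C(\tau)}F_X(\tau)},$$

and let $p(\cdot\mid\tau)$ be uniform if there is no witness. In both cases it is flat.

**Proposition 8.** *This scheme satisfies (W3).*

*Proof.* Let $X$ be a witness for $\tau$, so that every prefix of $\tau$ has a witness. Any two witnesses $X',X''$ for a prefix $\sigma$ can be compared through $X'\cup X''$. Hence $F_{X'}(\sigma)$ and $F_{X''}(\sigma)$ agree within a factor $e^{2\eta}$. By flatness, $F_{X'}(\sigma b)$ and $F_{X''}(\sigma b)$ agree within a factor $e^{3\eta}$.

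Let $\Gamma(\sigma)$ be the mean of $F_{X'}(\sigma)$ over $X'\in\mathcal C(\sigma)$. On the empty string, $\Gamma=Q=1$. In the step from $\sigma$ to $\sigma b$, the quantity $\ln(Q/\Gamma)$ changes by $\ln(\Gamma^+/\Gamma(\sigma b))$, where $\Gamma^+$ is the mean of $F_{X'}(\sigma b)$ over the old family $\mathcal C(\sigma)$.

This change is zero while $\emptyset$ remains a witness. It is at most $3\eta$ in absolute value in the one step in which $\emptyset$ fails.

In each later step the family shrinks, say by a fraction $\phi<1$. The mean over the removed sets is within a factor $e^{3\eta}$ of the mean over the remaining ones. Thus

$$e^{-3\eta\phi}\le1-\phi+\phi e^{-3\eta}\le\frac{\Gamma^+}{\Gamma(\sigma b)}\le1-\phi+\phi e^{3\eta}\le e^{4\eta\phi},$$

where the first inequality is convexity and the last uses $3\eta\le1/2$.

The family starts with at most $(N+1)^r$ sets and never becomes empty. Since $\phi\le-\ln(1-\phi)$, the fractions sum to at most $r\ln(N+1)$. Finally, $\Gamma(\tau)$ is within a factor $e^{2\eta}$ of $F_X(\tau)$. Altogether,

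$$|\ln Q(\tau)-\ln F_X(\tau)|\le5\eta+4\eta r\ln(N+1)\le5\eta r\ln(N+1)=\epsilon/5 .\qquad∎$$

## 7. Tracking a subsampled program

Averaging as in §6 loses two factors of $r$: one from the size of a witness, and one from the logarithm of the number of witnesses. For subsampled programs we can lose only one. Set

$$\theta=\frac{\epsilon}{12r(2+\ln(n+1))},\qquad T=\frac{128}{\theta},\qquad\kappa=\theta .$$

Then the parameter of Theorem 3 is $\rho=1/(2T)$. In this section we assume $N\ge nT$.

Let $\pi$ be the uniform distribution on samples $S$. Let $P_S(\tau)$ be the likelihood of $\tau$ under the hinted version of $M$ run on $S$. For a vector $y$ indexed by users and a function $\lambda$ on samples, write

$$y(S)=\sum_{i\in S}y_i,\qquad\lambda[i]=\sum_{S\ni i}\lambda(S).$$

### 7.1 Witnesses

Say that $S$ *avoids* $X$ if it contains no user of $X$. Put

$$U_X(\tau)=\sum_{S\text{ avoids }X}\pi(S)P_S(\tau).$$

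A set $X$ of at most $r$ users is a witness for $\tau$ if, for every prefix $\sigma$ of $\tau$ and every user $i$,

$$\sum_{S\text{ avoids }X,\ S\ni i}\pi(S)P_S(\sigma)\le\frac{U_X(\sigma)}{T-|X|}.\tag{3}$$

In words, once the sample is known to avoid $X$, no user can be traced. Condition (W2) and the first half of (W1) are clear. For the second half, let $j\notin X$. Applying (3) to $j$ gives

$$\frac{U_X(\sigma)}{T-|X|}\le\frac{U_{X\cup\{j\}}(\sigma)}{T-|X|-1}.$$

The left side of (3) only decreases when $j$ is added to $X$, so (3) holds for $X\cup\{j\}$ as well.

### 7.2 The tracker

It is tempting to delete every user whose posterior membership probability becomes large. This fails because one offending user can frame $n-1$ others, by making the answers point to a whole sample. We penalize suspects slowly instead, as in online set cover.

The tracker keeps a *gain* $g_i$ and a *penalty* $y_i$ for each user. Initially $g_i=n/N$ and $y_i=0$. At the string $\tau$, define

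$$w(S)=\frac{\pi(S)P_S(\tau)}{Q(\tau)},\qquad\lambda(S)=w(S)\,(1-y(S))_+ .$$

We call $\lambda$ the *live mass*. If it ever vanishes identically, all later hints are uniform. Otherwise, one step consists of the following, where primes denote values after the step.

1. Draw the hint $b$ from $p(b\mid\tau)=\sum_S\lambda(S)P_S(b\mid\tau)\big/\sum_S\lambda(S)$.
2. Apply Bayes' rule: $\lambda^+(S)=\lambda(S)P_S(b\mid\tau)/p(b\mid\tau)$.
3. Update the gains: $g_i'=g_i+\lambda^+[i]-\lambda[i]$.
4. Update the penalties: $y_i'=\max\{y_i,f(g_i')\}$, where $f(g)=(e^{g/\theta-1}-1)_+/n$.

The distribution $p(\cdot\mid\tau)$ is flat. Note that $\lambda^+(S)=w'(S)(1-y(S))_+$, and that $\lambda^+$ has the same total as $\lambda$.

Raising the penalties *discards* the mass $D(S)=\lambda^+(S)-\lambda'(S)\ge0$. Let $K(S)$ be the sum of $D(S)$ over all steps so far, and let $H=\sum_SK(S)$. By induction,

$$\sum_S\lambda(S)=1-H,\qquad g_i=\lambda[i]+K[i],\qquad y_i\ge f(g_i).\tag{4}$$

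The last inequality holds initially because $n/N\le\theta$. By flatness, $\lambda^+\le(1+\theta)\lambda$, and hence

$$g_i'\le g_i+\theta .\tag{5}$$

Two invariants hold for every program and every string. The first limits the mass that can involve any one user. The second says that penalties are paid for by discarded mass.

**Lemma 9.** *At all times, $g_i\le\theta(2+\ln(n+1))$ for every $i$, and $\|y\|_1\le16H/\theta$.*

*Proof.* If $y_i<1$ before a step, then (4) gives $g_i<\theta(1+\ln(n+1))$, and (5) gives the first claim after the step. If $y_i\ge1$, then no sample containing $i$ has live mass, and $g_i$ does not change.

For the second claim, let $\Psi_i=(e^{K[i]/\theta}-1)/n$. Let $Y_i$ be the total increase of $y_i$ over those steps in which $\lambda'[i]>\theta$. If $y_i$ increases in any other step, then

$$y_i'=f(\lambda'[i]+K'[i])\le f(\theta+K'[i])=\Psi_i'.$$

Both $\Psi_i$ and $Y_i$ are nondecreasing, so $y_i\le\Psi_i+Y_i$ at all times. We bound the growth of each sum in one step, writing $\Delta$ for increments.

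If $\lambda'(S)>0$, then $D(S)=w'(S)\,\Delta y(S)\ge\lambda'(S)\,\Delta y(S)$. Therefore

$$\theta\sum_i\Delta Y_i\le\sum_i\lambda'[i]\,\Delta y_i=\sum_S\lambda'(S)\,\Delta y(S)\le\Delta H .$$

Next, (4) and (5) give $K'[i]\le g_i'\le g_i+\theta$ and $e^{g_i/\theta-1}\le1+ny_i$. So $e^{K'[i]/\theta}\le e^2(1+ny_i)$, and

$$\sum_i\Delta\Psi_i\le\sum_i\frac{e^{K'[i]/\theta}D[i]}{n\theta}\le\frac{e^2}{\theta}\sum_SD(S)\,(1+y(S))\le\frac{2e^2}{\theta}\Delta H .$$

The second inequality uses $|S|=n$. The third holds because $D(S)>0$ forces $y(S)<1$. Summing over the steps gives $\|y\|_1\le(1+2e^2)H/\theta\le16H/\theta$. ∎

**Proposition 10.** *This scheme satisfies (W3). Moreover, if $\emptyset$ is a witness for $\tau$, then $p(\cdot\mid\tau)$ is the next-hint distribution of the mixture $F=\sum_S\pi(S)P_S$.*

*Proof.* Let $X$ be a witness for $\tau$. Call a sample *clean* if it avoids $X$. At each prefix $\sigma$ of $\tau$, put

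$$u=\sum_{S\text{ clean}}w(S)=\frac{U_X(\sigma)}{Q(\sigma)}.$$

Since $T\ge2r$, inequality (3) shows that every nonnegative vector $v$ satisfies

$$\sum_{S\text{ clean}}w(S)\,v(S)\le\frac2T\,u\,\|v\|_1=\frac{\theta}{64}\,u\,\|v\|_1 .\tag{6}$$

For the other samples, (4) and Lemma 9 give

$$\sum_{S\text{ not clean}}\big(\lambda(S)+K(S)\big)\le\sum_{i\in X}g_i\le\frac{\epsilon}{12}.\tag{7}$$

We show by induction along $\tau$ that

$$H\le\frac\epsilon6,\qquad1-\frac\epsilon6\le u\le\frac1{1-\epsilon/24}.\tag{8}$$

Suppose that (8) holds at all shorter prefixes. Then the live mass has not vanished before the current step. Also $u\le2$ at every prefix up to and including the current one. This is because $u\le1$ initially, and $u$ grows by a factor of at most $1+\theta$ in one step.

In each step, $D(S)\le w'(S)\,\Delta y(S)$. Apply (6) to $\Delta y$, sum over the steps, and use Lemma 9:

$$\sum_{S\text{ clean}}K(S)\le\frac{\theta}{32}\|y\|_1\le\frac H2 .$$

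With (7), this gives $H\le H/2+\epsilon/12$, so $H\le\epsilon/6$.

The live and discarded masses sum to $1$, and the clean live mass is at most $u$. Hence $1\le u+H/2+\epsilon/12$, which gives the lower bound on $u$. For the upper bound, apply (6) to $y$:

$$1\ge\sum_{S\text{ clean}}w(S)(1-y(S))\ge u\Big(1-\frac{\theta}{64}\|y\|_1\Big)\ge u\Big(1-\frac H4\Big)\ge u\Big(1-\frac{\epsilon}{24}\Big).$$

This proves (8). Since $-\ln(1-\epsilon/6)\le\epsilon/5$, condition (W3) follows.

Finally, suppose that $\emptyset$ is a witness for $\tau$. While $y=0$, the live mass is the posterior distribution of $S$ under $F$, and $g_i$ is the posterior probability that $i\in S$. By (3), this probability is at most $1/T\le\theta$ at every prefix, so $f(g_i)=0$. Thus $y$ stays zero along $\tau$, and $p(\cdot\mid\tau)=F(\cdot\mid\tau)$. ∎

## 8. Proving the main theorems

The monitor $\mathsf{Mon}$ is the guard with the tracker of §6, and $\mathsf{Sub}$ is the guard with the tracker of §7. In both, $\kappa\le\epsilon/10$. So part 1 of Theorems 2 and 3 follows from Theorem 6 and Propositions 8 and 10. Each monitor needs one oracle call per round for each $Z$, or each $S$, respectively. It remains to prove transparency.

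*Proof of Theorem 2, part 2.* Put $\alpha=2r\epsilon_0=\eta/4$. In the environment $E$, each $F_Z$ is a distribution on complete hint strings. Let $|Z|\le2r$. Group privacy gives

$$\mathrm{View}(M,E)\approx_{\alpha,\,4r\delta_0}\mathrm{View}(M^{-Z},E).$$

Generating hints from answers is post-processing. So by Lemma 4, $F_\emptyset\approx_{\alpha,\delta_1}F_Z$, where $\delta_1=4r\delta_0+3\xi$.

Let $G$ be the event that some prefix $\sigma$ has $F_\emptyset(\sigma)>e^{2\alpha}F_Z(\sigma)$. Summing over the minimal such prefixes gives $F_Z(G)\le e^{-2\alpha}F_\emptyset(G)$. Hence $F_\emptyset(G)\le e^{-\alpha}F_\emptyset(G)+\delta_1$, and so $F_\emptyset(G)\le2\delta_1/\alpha$.

Let $G'$ be the same event with $\emptyset$ and $Z$ exchanged. In the same way, $F_\emptyset(G')\le F_Z(G')\le2\delta_1/\alpha$.

If neither event occurs for any $Z$, then all the $F_Z$ agree within a factor $e^{4\alpha}=e^\eta$ on every prefix, so $\emptyset$ is a witness. By a union bound and Lemmas 4 and 7, the total variation distance is at most

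$$\frac\delta2+\xi+(N+1)^{2r}\Big(\frac{8\delta_0}{\epsilon_0}+\frac{12\xi}{\alpha}\Big).$$

Choose $\xi$ so that the two terms containing it sum to at most $\delta/2$. This choice depends only on $N,k,\epsilon,\delta$. ∎

For Theorem 3 we restate traceability. An *accuser* is a possibly randomized rule that looks at the answers and either names a user or abstains. The best accuser names the most likely user when that user's posterior probability exceeds $\rho$. Therefore

$$\rho\cdot\mathrm{tr}_\rho=\max_{\text{accusers}}\Big(\Pr[\text{it names a user in }S]-\rho\Pr[\text{it names a user}]\Big).\tag{9}$$

*Proof of Theorem 3, part 2.* If $N<nT$, some user always has posterior probability at least $n/N>2\rho$. Then $\mathrm{tr}_\rho\ge1$, and we let $\mathsf{Sub}$ abort at once. So assume $N\ge nT$.

Let $\beta$ be the probability under $F$ that $\emptyset$ fails to be a witness. Consider the rule that reads the hints, and names a user the first time that some user's posterior probability exceeds $1/T=2\rho$. It names a user with probability $\beta$, and a user in $S$ with probability at least $2\rho\beta$. For this rule, the expression in parentheses in (9) is at least $\rho\beta$.

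By Lemma 4, the expression changes by at most $\xi$ if the rule generates its own hints from the answers of $M^\uparrow$. The rule is then an accuser, so $\beta\le\mathrm{tr}_\rho+\xi/\rho$. Lemmas 4 and 7 bound the total variation distance by $\delta/2+\xi+\beta$. Choose $\xi$ with $\xi+\xi/\rho\le\delta/2$. ∎

We can now derive the consequence announced in §1.

**Corollary 11 (From oblivious to adaptive privacy).**

1. *Let $M$ be an obliviously $(\epsilon_0,\delta_0)$-private program for $N$ users, with $\epsilon_0$ as in Theorem 2 and $\delta_0\le\beta\epsilon_0/(8(N+1)^{2r})$. Then $\mathsf{Mon}^M$ is adaptively $(\epsilon,\delta)$-private. On every fixed input sequence, its answers are within total variation distance $\beta+\delta$ of those of $M$.*
2. *Let $M$ be an obliviously $(1,\delta_0)$-private program for $n$ users, and let $N=\lceil n(1+e/\rho)\rceil$, which is $O(n\log(2k/\delta)\log(n+1)/\epsilon^2)$. Then $\mathsf{Sub}^M$ is adaptively $(\epsilon,\delta)$-private. On every fixed input sequence, its answers are within total variation distance $N\delta_0+\delta$ of those of $M^\uparrow$.*

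*Proof.* Part 1 is Theorem 2 for environments that ignore the answers.

For part 2, fix an accuser, and let $G_i$ be the event that it names $i$. Take a uniform sample containing $i$, and replace $i$ by a uniform user from outside the sample. The result is a uniform sample avoiding $i$. So privacy of $M$ gives $\Pr[G_i\mid i\in S]\le e\Pr[G_i\mid i\notin S]+\delta_0$, and therefore

$$\Pr[G_i\wedge i\in S]\le\frac{en}{N-n}\Pr[G_i]+\frac nN\delta_0\le\rho\Pr[G_i]+\frac nN\delta_0 .$$

Sum over $i$ and use (9) to get $\mathrm{tr}_\rho\le n\delta_0/\rho\le N\delta_0$. ∎

In part 1, take $\epsilon$ constant and $\beta=\delta$. Then both $1/\epsilon_0$ and $\log(1/\delta_0)$ can be taken polylogarithmic in $Nk/\delta$. So if a problem has obliviously private algorithms whose error is polynomial in these two quantities, adaptive privacy costs only a polylogarithmic factor in the error on fixed inputs. Nothing is promised about accuracy in environments that make $M$ leak.

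Theorem 3 also applies when $M$ has no worst-case guarantee at all.

**Corollary 12 (From average-case to worst-case privacy).** *Suppose that the users' message sequences are i.i.d. from some distribution, and that the queries are chosen from the earlier answers by a fixed strategy. Let $\beta$ be the expectation of $\mathrm{tr}_\rho(M^\uparrow,E)$ over the $N$ message sequences, with $\rho$ as in Theorem 3. Then $\mathsf{Sub}^M$ is adaptively $(\epsilon,\delta)$-private on all inputs, and its answers are within total variation distance $\beta+\delta$ of those of $M$ on $n$ i.i.d. users.*

*Proof.* Average Theorem 3 over the message sequences. A random sample of $n$ out of $N$ i.i.d. users consists of $n$ i.i.d. users. ∎

## 9. A lower bound

The dependence of Theorem 3 on $\log k$ and on $\log(1/\delta)$ cannot be removed. This holds even for a monitor designed for one particular program, and even if it needs to be only obliviously private.

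**Theorem 13.** *Let $n\ge2$, let $N=n\Lambda$ for an integer $\Lambda\ge1$, and let $\delta\le1/100$. There is an $n$-user program $M$ with the following property. Suppose that $W$ is an obliviously $(1,\delta)$-private program for $N$ users, whose answers are within total variation distance $1/10$ of those of $M^\uparrow$ on every fixed input sequence with $\mathrm{tr}_{2/\Lambda}=0$. Then*

$$\Lambda\ge\max\Big\{\ln\frac1{4\delta},\ \min\Big\{\log_{12}k,\ \frac1{100\delta}\Big\}\Big\}.$$

For $\delta\le1/(100\ln(ek))$, the bound is $\Lambda=\Omega(\log(k/\delta))$. In particular, transparency in the sense of Theorem 3 forces $\rho=O(1/\log(k/\delta))$ when $\epsilon=1$.

*Proof.* Messages and answers lie in $\{1,\dots,A\}\cup\{\bot\}$, where $A=\lceil1/\delta\rceil$. In each round, $M$ repeats the first of its $n$ messages that is not $\bot$. It answers $\bot$ if there is none.

For $z\in\{1,\dots,A\}^k$, let $x^z$ be the input in which users $1,\dots,\Lambda$ send $z_t$ in round $t$ and all others are silent. On this input, $M^\uparrow$ answers $z$ if $S$ contains one of those $\Lambda$ users, which has probability at least $1-1/e$. Otherwise it answers $\bot$ throughout.

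In the first case, every posterior membership probability is at most $(n/N)/(1-1/e)\le2/\Lambda$. In the second, it is at most $n/(N-\Lambda)\le2/\Lambda$. So $\mathrm{tr}_{2/\Lambda}=0$, and $W$ answers $z$ on $x^z$ with probability at least $1/2$. From now on, $z$ is uniformly random.

*Dependence on $\delta$.* When all users are silent, $W$ answers $z$ with probability at most $1/A\le\delta$. Group privacy gives $1/2\le2e^\Lambda\delta$, so $\Lambda\ge\ln(1/(4\delta))$.

*Dependence on $k$.* We adapt the interval-splitting argument of Cohen, Lyu, Nelson, Sarlós and Stemmer [8]. Suppose that $k\ge12^\Lambda$ and $\Lambda\delta\le1/100$. Let $t^*$ be the first round $t$ in which the answer of $W$ differs from $z_t$, or $\infty$ if there is none.

We construct nested intervals $I_0\supseteq\dots\supseteq I_\Lambda$ of rounds, starting from $I_0=\{1,\dots,12^\Lambda\}$. Input number $j$ is $x^z$, except that each user $i\le j$ is silent from round $\min I_i$ onwards. Write $\Pr_j$ for probabilities on this input, and put

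$$p_j=\Pr\nolimits_j[t^*\in I_j],\qquad c_j=\Pr\nolimits_j[t^*<\min I_j].$$

Then $p_0\le1/2$ and $c_0=0$. Split $I_j$ into twelve equal intervals, and let $I_{j+1}$ be one that is least likely to contain $t^*$ under $\Pr_j$.

Inputs $j$ and $j+1$ differ in one user, so $p_{j+1}\le ep_j/12+\delta\le p_j/4+\delta$. They also agree before round $\min I_{j+1}$, so $c_{j+1}\le c_j+p_j$. Consequently

$$c_\Lambda+p_\Lambda\le\sum_{j=0}^{\Lambda}p_j\le\frac43\Big(\frac12+\Lambda\delta\Big)\le0.68 .$$

The interval $I_\Lambda$ is a single round $t$. On input $\Lambda$, the answer in that round therefore equals $z_t$ with probability at least $0.32$. But all users are silent in round $t$, so the answer is independent of $z_t$ and equals it with probability at most $1/A\le0.01$. This is a contradiction. ∎

## 10. Related works

**Verification.** The guard is the Above Threshold algorithm [12, 15] applied to a distance to instability, as in Propose-Test-Release [13]. Its proof follows the coupling of Barthe et al. [3] and the up-to-bad method of [2]. Those works prove privacy of a given program. Here the program is an arbitrary parameter, and it enters the proof only through Definition 5.

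**Wrappers.** The closest earlier work is that of Ghazi et al. [18]. To obtain user-level privacy, they test the privacy loss of a non-interactive algorithm on subsets of its input. They build on the wrapper of Kohli and Laskowski [23]. Our witnesses in §6 are an online, per-transcript form of their stable subsets. Linder, Raskhodnikova, Smith and Steinke [24] give wrappers for untrusted real-valued functions. In all these works the test comes before the only output, so no tracker is needed.

Jain, Smith and Wagaman [22] use sparse vector to halt a continual graph algorithm when its input nears an unsafe set. Our guard uses the same idea. Their algorithm is trusted and the unsafe set is known in advance. In our setting the program is arbitrary, and safety depends on its random answers. Privacy filters [17, 26] also stop an interaction at run time, but they rely on a correct privacy bound for each step.

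**Adaptivity and generic transformations.** The adaptive model of continual release is that of Jain, Raskhodnikova, Sivakumar and Smith [21]. Denisov et al. [9] show that adaptive privacy follows from oblivious privacy for pure privacy and for Gaussian matrix mechanisms. Bun, Gaboardi and Wagaman [6] exhibit a problem that is much harder in the adaptive model. This does not conflict with Corollary 11, which preserves accuracy only on fixed inputs.

For non-interactive statistical tasks, Bun et al. [5] strengthen weak privacy parameters through replicability, with a near-quadratic increase in the sample size. Corollary 11(2) applies to interactive programs and has near-linear sample size. Tracing is a standard route to lower bounds [11]. Corollary 12 is a converse for interactive programs, in which the tracer knows the whole population and has unbounded time.

**Borrowed techniques.** The counting argument in §6 is that of the halving algorithm from online learning [20]. The exponential penalties in §7 come from online set cover and its primal-dual analysis [1, 4]. Revealing a value through many weak observations is the idea behind stochastic localization [16].

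## 11. Concluding remarks

We have shown that differential privacy against adaptive adversaries can be enforced on any finite-horizon program with finitely many answers, given its next-answer probabilities. The monitors leave the program's behavior nearly unchanged in each environment where it is sufficiently private, or sufficiently hard to trace. One short coupling argument proves both monitors sound.

Several questions remain. For $\epsilon=1$, a factor $\log n$ separates Theorems 3 and 13. We have no matching lower bound for Theorem 2, and we do not know whether its cubic dependence on $\epsilon$ or its very small $\delta_0$ is necessary.

The monitors are also far from practical. Both need exact probabilities. For constant $\epsilon$ the first makes quasi-polynomially many oracle calls, and the second makes exponentially many. Definition 5 separates the privacy argument from these costs, so a faster tracker for a restricted class of programs would inherit Theorem 6 unchanged. Finally, our proofs have not been machine-checked. Formalizing Theorem 6 and the two trackers would give a single verified guarantee for every program they can wrap.

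## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. STOC 2003.

[2] G. Barthe, N. Fong, M. Gaboardi, B. Grégoire, J. Hsu, P.-Y. Strub. Advanced probabilistic couplings for differential privacy. CCS 2016. arXiv:1606.07143.

[3] G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu, P.-Y. Strub. Proving differential privacy via probabilistic couplings. LICS 2016.

[4] N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. Mathematics of Operations Research, 2009.

[5] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC 2023.

[6] M. Bun, M. Gaboardi, C. Wagaman. Separating oblivious and adaptive differential privacy under continual observation. arXiv:2603.11029, 2026.

[7] M. Bun, T. Steinke, J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA 2017.

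[8] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.

[9] S. Denisov, H. B. McMahan, J. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS 2022.

[10] D. Devriese, F. Piessens. Noninterference through secure multi-execution. IEEE S&P 2010.

[11] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[12] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.

[13] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.

[14] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[15] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.

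[16] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[17] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

[18] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. NeurIPS 2023.

[19] J. Hsu. Probabilistic couplings for probabilistic reasoning. PhD thesis, University of Pennsylvania, 2017. arXiv:1710.09951.

[20] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.

[21] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.

[22] P. Jain, A. Smith, C. Wagaman. Time-aware projections: Truly node-private graph statistics under continual observation. IEEE S&P 2024.

[23] N. Kohli, P. Laskowski. Differential privacy for black-box statistical analyses. PoPETs 2023.

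[24] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC 2025.

[25] M. Lyu, D. Su, N. Li. Understanding the sparse vector technique for differential privacy. PVLDB, 2017.

[26] R. Rogers, A. Roth, J. Ullman, S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. NeurIPS 2016.
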